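\documentclass[12pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks,hypertexnames=false]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Normal}{\mathsf{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Ks}{K_{\rm s}}
\newcommand{\Kq}{K_{\rm q}}
\newcommand{\Stot}{\Sigma_{\mathrm{tot}}}

\title{A Short Proof of Locally Private Wald Inference\\ for Riemannian Stochastic Optimization}
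\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang, Jiang and Hu showed that one locally private gradient per participant
is enough for Wald inference on a manifold-valued minimiser.  We give a short
proof of their central limit theorem, covariance consistency and coverage
theorem, for the same algorithm and under the same assumptions.  Two
deterministic observations carry the argument.  The step cap and the
projection can be absorbed into the Taylor remainder of a single update, and
the recursive geodesic average is controlled by the triangle inequality.  One
mean-square bound and one telescoping sum then linearise the estimator in
\(L^1\), with an explicit remainder.  The proof needs no fourth-moment bound
for the iterates, no localisation event and no analysis of truncated moments.
\end{abstract}

\section{Introduction}\label{sec:intro}

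Directions, principal axes and covariance matrices are parameters on
Riemannian manifolds, and they are often estimated from records that their
owners do not wish to disclose.  In many such problems the target \(x_\star\)
is a local minimiser of an expected loss
\[
 F(x)=\E\{\ell(x,Y)\},\qquad x\in M.
\]
Under local differential privacy, the analyst sees one randomised message from
each participant and must obtain from these both an estimate and its
uncertainty.

\citet{CJH} solve this problem by symmetric-pair regression (SPR).  Two
participants report noisy gradients on opposite sides of the current iterate.
The mean of the reports moves the iterate, and their difference measures the
Hessian, as in the finite-difference schemes of \citet{Ruppert1985} and
\citet{Spall2000}.  The main result, Theorems~2--4 of their paper, says that
the averaged iterate is asymptotically normal, that SPR estimates its
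covariance consistently, and that the resulting Wald region has the nominal
asymptotic coverage.

The difficulty lies in the point estimator.  Each step is capped, retracted
and projected, and the iterates are then averaged along geodesics.  The
original argument first removes the cap and the projection.  Second- and
fourth-moment rates show that, with probability tending to one, the whole path
after an initial segment stays near \(x_\star\) and triggers neither safeguard
(their Theorem~1).  Further lemmas bound the moments of the capped noise,
expand the recursion on this event, and give a Polyak--Ruppert representation
for recursions that hold only on such an event (their Lemmas~S.3--S.5).  This
description rests on the statements in their arXiv text; the detailed proofs
are in a separate supplement that we have not seen.

We leave both safeguards in place.  They act only when the step \(u\) is large
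or the iterate \(x\) is far from the target, so their whole effect is at most
a constant times
\[
 \norm u^2+d(x,x_\star)^2\norm u .
\]
In expectation, this is the size of the error already made by linearising an
ordinary gradient step.  The linearised recursion therefore holds from the
first update, on the whole probability space, and its remainder is controlled
by the mean-square error alone.  For the average, we compare a geodesic step
towards the new iterate with the same step towards \(x_\star\).  This transfers
the mean-square rate to the average by the triangle inequality.  The central
limit theorem then follows from a telescoping sum.

The remaining tools are classical.  The mean-square induction goes back to
\citet{Chung1954}, and the telescoping sum is the summation by parts familiar
from Euclidean averaging \citep{PolyakJuditsky1992,Pelletier2000,MoulinesBach2011}.
\citet{GodichonPortier2016} already carry a Euclidean projection through that
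summation as a remainder, which they bound in quadratic mean.

On manifolds, the closest proof is that of \citet{Tripuraneni2018}, and we
follow it in expanding both the iterate and the recursive average in a chart
at \(x_\star\).  Their theorem concerns unbiased steps without safeguards.  It
assumes the mean-square rate, confinement of the iterates, and convexity of
the squared chart distance on the working region.  \citet{GuanJiangNa2026}
adopt these conditions for batch-means inference.  \citet{ChangHuLiu2026} work
with conditional second moments, but they average in a fixed chart and assume
both localisation and the stability of an auxiliary process.
\citet{ChangHuMostajeran2026} use SPR for the different purpose of tightening
confidence sequences.  The results just described do not cover the procedure
studied here, and we do not use them.  Apart from elementary calculus and
probability, our only external input is the martingale central limit theorem.

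Section~\ref{sec:method} recalls the procedure and its assumptions,
Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion}
records which hypotheses each step uses.  The complete proof occupies
Appendices~\ref{app:aux} and \ref{app:main}.  Appendix~\ref{app:tail} recovers
the original localisation theorem as a by-product.

\section{Methodology}\label{sec:method}

The procedure and the assumptions in this section are those of \citet{CJH}.

\subsection{Geometric and statistical setup}

The parameter space \(M\) is a complete Riemannian manifold of dimension
\(d\), with distance \(d(\cdot,\cdot)\).  All queries lie in a normal convex
neighbourhood \(\mathcal U\).  Two points \(x,y\in\mathcal U\) thus determine
a unique minimising geodesic, a logarithm \(\Log_xy\), and a parallel transport
\(\Gamma_y^x:T_yM\to T_xM\).  Steps are taken with a second-order retraction
\(R\); in particular \(R_x(0)=x\) and \(DR_x(0)=I\).

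A smooth public orthonormal frame is fixed on \(\mathcal U\), and we use it
throughout to identify each \(T_xM\) with \(\R^d\).  Then \(\Gamma_y^x\) is an
orthogonal matrix and the Riemannian Hessian \(H_x=\nabla^2F(x)\) is a symmetric
matrix.  Put \(H=H_{x_\star}\) and
\[
 \phi(x)=\Log_{x_\star}x,\qquad r(x)=\norm{\phi(x)}=d(x,x_\star),\qquad
 J(x)=D\phi(x).
\]
We have \(J(x_\star)=I\) and \(\nabla(r^2)(x)=-2\Log_xx_\star\).  Matrix norms
are Frobenius norms unless stated otherwise.

\subsection{Symmetric-pair regression and private inference}

\noindent\textbf{Paired queries.}
There are \(n=2K\) participants.  Iterates are kept in a public compact set
\(\Ks\) and queries in a larger compact set \(\Kq\).  The offsets
\(X_k=h_kv_k\) are deterministic.  The unit vectors \(v_k\) run through a fixed
finite cycle, over which \(v_k\) averages to zero and \(v_kv_k^\T\) averages to
\(I/d\).  The radius \(h_k\) is constant on each cycle, and small enough that
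\(R_x(tX_k)\in\Kq\) for \(x\in\Ks\) and \(|t|\le1\).

Let \(\mathcal G_{k-1}\) be the public history before pair \(k\) responds.  It
includes both queries \(q_{k,\pm}=R_{x_{k-1}}(\pm X_k)\) and both choices of
randomiser.  Write \(\E_{k-1}=\E(\cdot\mid\mathcal G_{k-1})\).  Participant
\(i\) answers a query \(q\) with a randomised gradient \(\widehat g_i(q)\), and
the server forms
\begin{gather*}
 z_{k,+}=\Gamma_{q_{k,+}}^{x_{k-1}}\widehat g_{2k-1}(q_{k,+}),\qquad
 z_{k,-}=\Gamma_{q_{k,-}}^{x_{k-1}}\widehat g_{2k}(q_{k,-}),\\
 U_k=\tfrac12(z_{k,+}+z_{k,-}),\qquad D_k=\tfrac12(z_{k,+}-z_{k,-}).
\end{gather*}
The centred versions are \(\xi_k=U_k-\E_{k-1}U_k\) and
\(\zeta_k=D_k-\E_{k-1}D_k\).

\medskip\noindent\textbf{Point estimation.}
Let \(\Pi\) be the metric projection onto \(\Ks\), and let
\(\mathsf C(u)=u/\max(1,\norm u/\delta_0)\) cap a step at length \(\delta_0\).
The constant \(\delta_0>0\) is small enough that the safeguarded step
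\[
 S(x,u)=\Pi[R_x\{\mathsf C(u)\}],\qquad x\in\Ks,\quad u\in\R^d,
\]
is single-valued.  From \(x_0=\bar x_0\in\Ks\), the algorithm computes
\begin{equation}\label{eq:update}
 x_k=S(x_{k-1},-\gamma_kU_k),\qquad
 \bar x_k=\Exp_{\bar x_{k-1}}\bigl(k^{-1}\Log_{\bar x_{k-1}}x_k\bigr),
\end{equation}
and reports \(\bar x_K\).

\medskip\noindent\textbf{Hessian and score covariance estimation.}
The deterministic window \(\mathcal I_n\subset\{1,\ldots,K\}\) consists of the
complete cycles that remain after an initial segment is discarded.  Put
\(L_n=|\mathcal I_n|\).  With sums over \(\mathcal I_n\) and a ridge
\(\lambda_n\ge0\), define
\begin{gather*}
 s_n=\sum h_k^2,\qquad \bar D_n=\frac1{L_n}\sum D_k,\qquad
 Q_n=\sum X_kX_k^\T,\qquad A_n=\sum(D_k-\bar D_n)X_k^\T,\\
 \widehat B_n=A_n(Q_n+\lambda_nI)^{-1},\qquad
 e_k=D_k-\bar D_n-\widehat B_nX_k,\\
 \widehat H_n^{\rm raw}=\tfrac12(\widehat B_n+\widehat B_n^\T),\qquad
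 \widehat\Sigma_n^{\rm raw}=\frac2{L_n}\sum e_ke_k^\T .
\end{gather*}
Clipping the eigenvalues of \(\widehat H_n^{\rm raw}\) to
\([\widehat\kappa_n,L_H]\) gives \(\widehat H_n^+\).  Raising those of
\(\widehat\Sigma_n^{\rm raw}\) to a positive floor \(\varepsilon_n\to0\) gives
\(\widehat\Sigma_n^+\).  If the randomiser adds independent
\(\Normal(0,\sigma^2I)\) noise, this floor may instead be \(\sigma^2\) or
\(\max(\varepsilon_n,\sigma^2)\).

\medskip\noindent\textbf{Confidence region.}
For fixed \(a_{\rm g},c\ge0\), the sandwich estimate and its adjusted version are
\begin{gather*}
 \widehat\Xi_n=(\widehat H_n^+)^{-1}\widehat\Sigma_n^+(\widehat H_n^+)^{-1},
 \qquad \widetilde\Xi_n=\{1+a_{\rm g}\min(u_n,c)\}\widehat\Xi_n,\\
 u_n=\frac{[\tfrac12\tr(\widehat\Sigma_n^+)\tr\{(Q_n+\lambda_nI)^{-1}\}]^{1/2}}
          {\max(\norm{\widehat H_n^+},\widehat\kappa_n)}.
\end{gather*}
With \(V_n(x)=R_{\bar x_K}^{-1}(x)\), the Wald region at level
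\(\alpha_{\rm sig}\in(0,1)\) is
\[
 \mathcal C_n=\bigl\{x\in\Ks:
 nV_n(x)^\T\widetilde\Xi_n^{-1}V_n(x)\le\chi^2_{d,1-\alpha_{\rm sig}}\bigr\}.
\]

\subsection{Assumptions}

\begin{assumption}[Geometry and identification]\label{ass:geo}
The set \(\Ks\) is geodesically convex,
\(\Ks\subset\operatorname{int}(\Kq)\), and \(\Kq\subset\mathcal U\).  The
geometric maps above, inverse retractions and transports included, are \(C^3\)
near the compact sets on which they are used.  The target lies in
\(\operatorname{int}(\Ks)\), \(\nabla F(x_\star)=0\), and for some \(\mu>0\),
\begin{equation}\label{eq:monotone}
 \ip{-\Log_xx_\star}{\nabla F(x)}\ge\mu r(x)^2,\qquad x\in\Ks .
\end{equation}
\end{assumption}

\begin{assumption}[Released scores]\label{ass:score}
Data and randomisation are independent across participants, who need not be
identically distributed.  For \(i\in\{2k-1,2k\}\), the conditional law of
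\(\widehat g_i(q)\) is jointly measurable in the history and the query, and
\[
 \E_{k-1}\widehat g_i(q)=\nabla F(q),\qquad
 \E_{k-1}\norm{\widehat g_i(q)}^4\le C
\]
uniformly in \(i\) and in admissible \(q\).  The fields
\(\Sigma_i(x,q)=\Cov\{\Gamma_q^x\widehat g_i(q)\mid\mathcal G_{k-1}\}\) are
continuous in \((x,q)\), uniformly in \(i\).  There is a deterministic
\(\Stot\succeq0\) such that \(\Sigma_i(x,q)\to_P\Stot\) whenever
\(i\to\infty\) and the admissible predictable arguments satisfy
\((x,q)\to_P(x_\star,x_\star)\).
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
Near \(\Kq\), the function \(F\) is \(C^2\) and \(H_x\) is locally Lipschitz
with respect to parallel transport.
\end{assumption}

\begin{assumption}[Tuning]\label{ass:tuning}
The gains are \(\gamma_k=\gamma_0(k+k_0)^{-\alpha}\) for \(k\ge1\), with
\(\gamma_0>0\), \(k_0\ge0\) and \(1/2<\alpha<1\).  The radii follow one of two
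regimes.  In the online regime, \(h_k\asymp k^{-\beta}\) eventually, with
\(1/4<\beta<1/2\).  In the fixed-horizon regime, all radii equal a number
\(h_n\) with \(\sqrt n\,h_n\to\infty\) and \(\sqrt n\,h_n^2\to0\); each \(n\)
then has its own run, and the preceding assumptions hold uniformly over these
runs.  The initial segment omitted from \(\mathcal I_n\) has length \(o(K)\).
Finally, \(\lambda_n/s_n\to0\), \(0<\widehat\kappa_n<L_H\),
\(\widehat\kappa_n\to_P0\), and \(L_H>\lambda_{\max}(H)\).
\end{assumption}

From now on, \(C\) and the constants in \(O(\cdot)\) are deterministic and do
not depend on \(k\), \(n\), or the points and vectors involved.

\begin{remark}
The privacy mechanism enters the analysis through Assumption~\ref{ass:score}.
The two radius regimes enter only through
\begin{equation}\label{eq:radii}
 h_k\le Ck^{-1/4}\quad(k\le K),\qquad
 \sum_{k=1}^Kh_k^2=o(\sqrt K),\qquad s_n\to\infty .
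\end{equation}
These hold in both regimes, the last because \(L_n/K\to1\).  We therefore
treat the regimes together.
\end{remark}

\section{Theoretical results}\label{sec:theory}

We begin with one deterministic lemma for each half of \eqref{eq:update}.
Each lemma has an inequality for the distance, which gives stability, and an
inequality for the chart, which gives the limit law.

\subsection{One-step inequalities and stability}

\begin{lemma}[Safeguarded step]\label{lem:step}
Under Assumption~\ref{ass:geo}, for all \(x\in\Ks\) and all \(u\in\R^d\), the
point \(p=S(x,u)\) satisfies
\begin{align}
 r(p)^2&\le r(x)^2-2\ip{\Log_xx_\star}{u}+C\norm u^2,\label{eq:step-dist}\\
 \norm{\phi(p)-\phi(x)-J(x)u}&\le C\{\norm u^2+r(x)^2\norm u\}.
 \label{eq:step-chart}
\end{align}
\end{lemma}

For small steps, \eqref{eq:step-dist} is Lemma~S.2 of \citet{CJH}; we reprove
it.  Inequality \eqref{eq:step-chart} takes the place of localisation.  Both
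are stated for the uncapped vector \(u\), so neither safeguard appears in the
probabilistic argument.

\begin{lemma}[Averaging step]\label{lem:avg}
Under Assumption~\ref{ass:geo}, for all \(a,b\in\Ks\) and \(t\in[0,1]\), the
point \(m=\Exp_a(t\Log_ab)\) lies in \(\Ks\) and satisfies
\begin{align}
 r(m)&\le(1-t)r(a)+Ct\,r(b),\label{eq:avg-dist}\\
 \norm{\phi(m)-(1-t)\phi(a)-t\phi(b)}&\le Ct\{r(a)^2+r(b)^2\}.
 \label{eq:avg-chart}
\end{align}
\end{lemma}

An expansion of the form \eqref{eq:avg-chart} is used by
\citet{Tripuraneni2018}, who control its right side through convexity of the
squared chart distance.  The present assumptions do not make \(r^2\) convex.
For example, let \(\Ks\) be a cap of radius \(\pi/3\) in the unit two-sphere,
with \(x_\star\) near its edge and \(F(x)=-x^\T x_\star\).  Then
\eqref{eq:monotone} holds, but \(r^2\) is not convex where \(r>\pi/2\).  The
weaker bound \eqref{eq:avg-dist} is enough, because its constant multiplies
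only the new point and does not compound under iteration.

\begin{proposition}\label{prop:stable}
Under Assumptions~\ref{ass:geo}--\ref{ass:tuning},
\(\E\,r(x_k)^2+\E\,r(\bar x_k)^2\le Ck^{-\alpha}\) for \(1\le k\le K\).
\end{proposition}

\subsection{Asymptotic normality}

\begin{theorem}[Linear expansion and limit law]\label{thm:clt}
Under Assumptions~\ref{ass:geo}--\ref{ass:tuning}, \(H\succeq\mu I\) and
\begin{equation}\label{eq:linear}
 \E\Bigl\lVert\sqrt K\,\phi(\bar x_K)
       +\frac{H^{-1}}{\sqrt K}\sum_{k=1}^K\xi_k\Bigr\rVert
 \le C\Bigl(K^{1/2-\alpha}+K^{(\alpha-1)/2}
       +\frac1{\sqrt K}\sum_{k=1}^Kh_k^2\Bigr).
\end{equation}
The right side tends to zero, and
\begin{equation}\label{eq:clt}
 \sqrt n\,R_{x_\star}^{-1}(\bar x_K)\Rightarrow\Normal(0,\Xi),\qquad
 \Xi=H^{-1}\Stot H^{-1}.
\end{equation}
\end{theorem}

The limit \eqref{eq:clt} is Theorem~2 of \citet{CJH}, and it allows a singular
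\(\Stot\).  The bound \eqref{eq:linear} makes their \(o_P(1)\) linearisation
quantitative.  Its first term collects all nonlinear effects, including both
safeguards.  The second comes from the last iterate and the changing gain, and
the third is the bias of the offset queries.

\subsection{Hessian, covariance and Wald regions}

\begin{theorem}[Nuisance consistency]\label{thm:nuisance}
Under Assumptions~\ref{ass:geo}--\ref{ass:tuning}, \(\widehat H_n^{\rm raw}\)
and \(\widehat H_n^+\) converge in probability to \(H\), and
\(\widehat\Sigma_n^{\rm raw}\) and \(\widehat\Sigma_n^+\) converge in
probability to \(\Stot\).
\end{theorem}

\begin{theorem}[Wald inference]\label{thm:wald}
If Assumptions~\ref{ass:geo}--\ref{ass:tuning} hold and \(\Stot\succ0\), then
\(\widehat\Xi_n\to_P\Xi\), \(\widetilde\Xi_n\to_P\Xi\), and
\[
 nV_n(x_\star)^\T\widetilde\Xi_n^{-1}V_n(x_\star)\Rightarrow\chi_d^2,\qquad
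 \Pr(x_\star\in\mathcal C_n)\to1-\alpha_{\rm sig}.
\]
\end{theorem}

These are Theorems~3 and 4 of \citet{CJH}.  The regression design is
deterministic, so its errors can be bounded term by term in expectation.
Proposition~\ref{prop:stable} is again all that we need to know about the path.

\section{Concluding remarks}\label{sec:conclusion}

The proof separates the roles of the assumptions.  From
Assumption~\ref{ass:score}, the expansion \eqref{eq:linear} uses only
conditional unbiasedness and bounded conditional second moments.  Fourth
moments of the messages serve only for the Lindeberg condition and the law of
large numbers for \(\zeta_k\zeta_k^\T\).  The second-order property of the
retraction is never used.  Finally, the map \(S\) enters only through
Lemma~\ref{lem:step}, so the three theorems hold for any measurable update into
\(\Ks\) that satisfies its two inequalities.

\appendix
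\setcounter{equation}{0}
\setcounter{lemma}{0}
\setcounter{proposition}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\renewcommand{\theproposition}{S.\arabic{proposition}}

\section{Proofs of the auxiliary results}\label{app:aux}

By compactness, fix \(\rho\in(0,\delta_0]\) with three properties:
\(d\{x,R_x(u)\}\le2\norm u\) for \(x\in\Ks\) and \(\norm u\le\rho\); the closed
\(2\rho\)-neighbourhood of \(\Ks\) lies in \(\Kq\); and the closed ball of
radius \(3\rho\) about \(x_\star\) lies in \(\Ks\).  All Taylor expansions
below take place in the compact set \(\Kq\), so their constants are uniform.
Write \(r_k=r(x_k)\) and \(\bar r_k=r(\bar x_k)\).

\begin{proof}[Proof of Lemma~\ref{lem:step}]
If \(\norm u>\rho\), both inequalities hold because \(x,p\in\Ks\): the
quantities to be bounded are \(O(1+\norm u)=O(\norm u^2)\).  So let
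\(\norm u\le\rho\) and \(y=R_x(u)\).  The cap is inactive, \(p=\Pi(y)\), and
\(d(y,p)\le d(y,x)\le2\norm u\).

If \(r(x)\le\rho\), then \(y\in\Ks\) and \(p=y\), so \eqref{eq:step-chart} is
Taylor's formula for \(\phi\circ R_x\).  If \(r(x)>\rho\), then
\(d(x,p)\le4\norm u\) shows that the left side of \eqref{eq:step-chart} is
\(O(\norm u)=O\{r(x)^2\norm u\}\).

Taylor's formula for \(r^2\circ R_x\) gives \eqref{eq:step-dist} with \(y\) in
place of \(p\).  The geodesic from \(p\) to \(x_\star\) lies in \(\Ks\), on
which \(p\) minimises \(d(y,\cdot)^2\).  Differentiating along it gives
\(\ip{\Log_px_\star}{\Log_py}\le0\).  Expanding \(r^2\) from \(p\) to \(y\), we
obtain
\[
 r(y)^2\ge r(p)^2-2\ip{\Log_px_\star}{\Log_py}-Cd(p,y)^2
       \ge r(p)^2-4C\norm u^2,
\]
and \eqref{eq:step-dist} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Convexity of \(\Ks\) gives \(m\in\Ks\).  The point
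\(m_\star=\Exp_a(t\Log_ax_\star)\) lies on the minimising geodesic from \(a\)
to \(x_\star\), so \(r(m_\star)=(1-t)r(a)\).  Uniformly in \(a\in\Ks\), the map
\(\Exp_a\) is Lipschitz on bounded sets and \(\Log_a\) is Lipschitz on \(\Ks\).
Hence \(d(m,m_\star)\le Ct\,r(b)\), and the triangle inequality gives
\eqref{eq:avg-dist}.

The components of \(\phi\) have bounded Riemannian Hessians on \(\Ks\).  Thus
\(f(s)=\phi\{\Exp_a(s\Log_ab)\}\) satisfies \(\norm{f''}\le Cd(a,b)^2\) on
\([0,1]\).  The linear interpolation error \(\norm{f(t)-(1-t)f(0)-tf(1)}\) is
at most \(\tfrac12t(1-t)\sup\norm{f''}\).  Since \(d(a,b)\le r(a)+r(b)\), this
gives \eqref{eq:avg-chart}.
\end{proof}

The next lemma collects the Taylor expansions of the mean gradient.  They also
appear in Lemmas~1 and S.1 of \citet{CJH}.

\begin{lemma}\label{lem:mean}
Under Assumptions~\ref{ass:geo}--\ref{ass:smooth}, \(H\succeq\mu I\) and
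\begin{align}
 J(x)\nabla F(x)&=H\phi(x)+O\{r(x)^2\},\qquad x\in\Ks,\label{eq:field}\\
 \E_{k-1}U_k&=\nabla F(x_{k-1})+O(h_k^2),\label{eq:U}\\
 \E_{k-1}D_k&=HX_k+O\{h_k(r_{k-1}+h_k)\}.\label{eq:D}
\end{align}
\end{lemma}

\begin{proof}
If the geodesic from \(x\) to \(q\) lies in \(\Kq\), integrating the Hessian
along it gives
\begin{equation}\label{eq:taylor}
 \Gamma_q^x\nabla F(q)=\nabla F(x)+H_x\Log_xq+O\{d(x,q)^2\}.
\end{equation}
In particular, \(\Gamma_x^{x_\star}\nabla F(x)=H\phi(x)+O\{r(x)^2\}\) on
\(\Ks\).  Both \(J(x)\) and \(\Gamma_x^{x_\star}\) equal \(I+O\{r(x)\}\), which
gives \eqref{eq:field}.  Since \(\Gamma_x^{x_\star}\Log_xx_\star=-\phi(x)\),
condition \eqref{eq:monotone} reads
\(\phi^\T H\phi+O(\norm\phi^3)\ge\mu\norm\phi^2\).  Letting \(\phi\to0\) along
each direction gives \(H\succeq\mu I\).

Now let \(x\in\Ks\) and \(q=R_x(w)\in\Kq\).  Then
\(\Gamma_q^x\nabla F(q)=\nabla F(x)+H_xw+O(\norm w^2)\).  For
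\(\norm w\le\rho\), this follows from \eqref{eq:taylor} and
\(\Log_xq=w+O(\norm w^2)\).  For \(\norm w>\rho\), it holds because
\(\nabla F\) and \(H_x\) are bounded.  Take the half-sum and half-difference at
\(w=\pm X_k\), and use \(H_x=H+O\{r(x)\}\), to obtain \eqref{eq:U} and
\eqref{eq:D}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
By \eqref{eq:radii}, \(h_k^4\le C\gamma_k\).  Hence \eqref{eq:monotone},
\eqref{eq:U} and Young's inequality give
\begin{equation}\label{eq:drift}
 2\ip{\Log_{x_{k-1}}x_\star}{\E_{k-1}U_k}
 \le-2\mu r_{k-1}^2+Cr_{k-1}h_k^2\le-\mu r_{k-1}^2+C\gamma_k .
\end{equation}
Taking expectations in \eqref{eq:step-dist} with \(u=-\gamma_kU_k\), we find a
constant \(C_1\) such that
\[
 \E r_k^2\le(1-\mu\gamma_k)\E r_{k-1}^2+C_1\gamma_k^2 .
\]
Because \(\alpha<1\), we have \(\gamma_{k-1}-\gamma_k=o(\gamma_k^2)\).  So
there is \(k_1\ge1\) with
\begin{equation}\label{eq:gain}
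 0\le(1-\mu\gamma_k)\gamma_{k-1}\le\gamma_k-\tfrac12\mu\gamma_k^2,
 \qquad k>k_1 .
\end{equation}
Choose \(A\ge2C_1/\mu\) with \(A\gamma_{k_1}\ge\operatorname{diam}(\Ks)^2\).
Then \(\E r_k^2\le A\gamma_k\) holds for \(k\le k_1\), and by induction for all
\(k\le K\).

For the average, \eqref{eq:avg-dist} with \(t=1/k\) reads
\(k\bar r_k\le(k-1)\bar r_{k-1}+Cr_k\).  Thus
\(\bar r_k\le Ck^{-1}\sum_{j=1}^kr_j\), and the Cauchy--Schwarz inequality gives
\(\E\bar r_k^2\le Ck^{-1}\sum_{j=1}^kj^{-\alpha}\le Ck^{-\alpha}\).
\end{proof}

\section{Proofs of the main results}\label{app:main}

We write \(Z=O_1(a)\) when \(\E\norm Z\le Ca\).

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
\emph{The expansion.}
Put \(\Delta_k=\phi(x_k)\) and \(\bar\Delta_k=\phi(\bar x_k)\), and let
\(k\ge2\).  Apply \eqref{eq:step-chart} with \(u=-\gamma_kU_k\).  Then use
\eqref{eq:field}, \eqref{eq:U}, Proposition~\ref{prop:stable} and
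\(\E_{k-1}\norm{U_k}^2\le C\):
\begin{align*}
 \gamma_k^{-1}(\Delta_k-\Delta_{k-1})
 &=-J(x_{k-1})U_k+O\bigl(\gamma_k\norm{U_k}^2+r_{k-1}^2\norm{U_k}\bigr)\\
 &=-H\Delta_{k-1}-J(x_{k-1})\xi_k+O_1(k^{-\alpha}+h_k^2).
\end{align*}
Likewise, \eqref{eq:avg-chart} with \(t=1/k\) and
Proposition~\ref{prop:stable} give
\[
 k\bar\Delta_k-(k-1)\bar\Delta_{k-1}=\Delta_k+O_1(k^{-\alpha}).
\]
Also \((\gamma_k^{-1}-\gamma_{k-1}^{-1})\Delta_{k-1}=O_1(k^{\alpha/2-1})\).
Define
\[
 W_k=H(k\bar\Delta_k-\Delta_k)+\gamma_k^{-1}\Delta_k .
\]
By these three relations, the terms \(\pm H\Delta_{k-1}\) cancel in its
increment, leaving
\[
 W_k-W_{k-1}=-J(x_{k-1})\xi_k+O_1(k^{-\alpha}+k^{\alpha/2-1}+h_k^2).
\]
Sum over \(2\le k\le K\).  Here \(W_1\) and \(\xi_1\) are \(O_1(1)\), and
\(W_K=KH\bar\Delta_K+O_1(K^{\alpha/2})\).  The martingale
\(\sum_{k=2}^K\{J(x_{k-1})-I\}\xi_k\) has second moment at most
\(C\sum_k\E r_{k-1}^2\le CK^{1-\alpha}\).  Therefore
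\[
 KH\bar\Delta_K=-\sum_{k=1}^K\xi_k
   +O_1\Bigl(K^{1-\alpha}+K^{\alpha/2}+\sum_{k=1}^Kh_k^2\Bigr).
\]
As \(H\succeq\mu I\), this is \eqref{eq:linear}.  Its right side tends to zero
by \eqref{eq:radii} and \(1/2<\alpha<1\).

\emph{The limit law.}
Given \(\mathcal G_{k-1}\), the two messages of pair \(k\) are independent.
Hence \(\xi_k\) and \(\zeta_k\) have the same conditional covariance,
\[
 \Omega_k=\tfrac14\{\Sigma_{2k-1}(x_{k-1},q_{k,+})
                    +\Sigma_{2k}(x_{k-1},q_{k,-})\},
\]
and both have bounded conditional fourth moments.  Take any deterministic
indices \(k=k(n)\in[\sqrt K,K]\).  By Proposition~\ref{prop:stable} and
\eqref{eq:radii}, \(x_{k-1}\) and \(q_{k,\pm}\) tend to \(x_\star\) in
probability.  Assumption~\ref{ass:score}, which is uniform over runs, and
bounded convergence give \(\E\norm{\Omega_k-\Stot/2}\to0\).  Choose \(k(n)\) to
maximise this expectation.  Since the terms with \(k<\sqrt K\) are bounded,
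\begin{equation}\label{eq:cov}
 \frac1K\sum_{k=1}^K\E\norm{\Omega_k-\Stot/2}\to0 .
\end{equation}

We use the following martingale central limit theorem
\citep[Theorem~35.12]{Billingsley1995}.  For each \(n\), let \((Z_{nk})_k\) be
real square-integrable martingale differences.  Suppose that the sum of their
conditional variances tends in probability to a constant \(\tau^2>0\), and that
\(\sum_k\E(Z_{nk}^2;|Z_{nk}|\ge\epsilon)\to0\) for every \(\epsilon>0\).  Then
\(\sum_kZ_{nk}\Rightarrow\Normal(0,\tau^2)\).

For \(v\in\R^d\), take \(Z_{nk}=v^\T\xi_k/\sqrt K\) and
\(\tau^2=v^\T\Stot v/2\).  The first condition follows from \eqref{eq:cov}, and
the second from \(\sum_k\E Z_{nk}^4=O(\norm v^4/K)\).  If \(\tau=0\), then
\eqref{eq:cov} gives \(\sum_kZ_{nk}\to0\) in \(L^2\).  By the Cram\'er--Wold
device, \(K^{-1/2}\sum_k\xi_k\Rightarrow\Normal(0,\Stot/2)\).  Since \(n=2K\),
\eqref{eq:linear} yields \(\sqrt n\,\phi(\bar x_K)\Rightarrow\Normal(0,\Xi)\).

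Finally, \(R_x^{-1}(y)=\Log_xy+O\{d(x,y)^2\}\) for nearby points, and
\(\Log_xx_\star=-\Gamma_{x_\star}^x\phi(x)\).  Hence, near \(x_\star\),
\begin{equation}\label{eq:charts}
 R_{x_\star}^{-1}(x)=\phi(x)+O\{r(x)^2\},\qquad
 R_x^{-1}(x_\star)=-\phi(x)+O\{r(x)^2\}.
\end{equation}
As \(\bar r_K=O_P(n^{-1/2})\), the first relation gives \eqref{eq:clt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nuisance}]
All sums are over \(\mathcal I_n\).

\emph{The Hessian.}
Complete cycles give \(\sum X_k=0\) and \(Q_n=(s_n/d)I\), so
\[
 A_n-\frac{s_n}dH=\sum\zeta_kX_k^\T+\sum(\E_{k-1}D_k-HX_k)X_k^\T .
\]
The first sum has orthogonal terms and is \(O_1(s_n^{1/2})\).  Since
\(\E r_{k-1}+h_k\le Ck^{-1/4}\), \eqref{eq:D} shows that the second is
\(O_1(\sum h_k^2k^{-1/4})\).  Splitting at \(k=s_n^{1/2}\) gives
\(\sum h_k^2k^{-1/4}\le Cs_n^{1/2}+s_n^{7/8}\).  As \(s_n\to\infty\) and
\(\lambda_n/s_n\to0\), we obtain \(\widehat B_n=A_n/(s_n/d+\lambda_n)\to_PH\).
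Its symmetric part \(\widehat H_n^{\rm raw}\) has the same limit.

\emph{The covariance.}
Both \(\zeta_k\) and \(\zeta_k\zeta_k^\T-\Omega_k\) are martingale differences
with bounded second moments, so their averages tend to zero in \(L^2\).  With
\eqref{eq:cov} and \(L_n/K\to1\), this gives
\(2L_n^{-1}\sum\zeta_k\zeta_k^\T\to_P\Stot\).  By \eqref{eq:D},
\(\norm{D_k-\zeta_k}\le Ch_k\).  Thus \(\bar D_n\to_P0\), and
\[
 \frac1{L_n}\sum\norm{e_k-\zeta_k}^2
 \le2\norm{\bar D_n}^2+2(C+\norm{\widehat B_n})^2\frac{s_n}{L_n}\to_P0 .
\]
The Cauchy--Schwarz inequality now lets us replace \(\zeta_k\) by \(e_k\), so
\(\widehat\Sigma_n^{\rm raw}\to_P\Stot\).

\emph{The spectral bounds.}
Clipping the eigenvalues of a symmetric matrix \(G\) to \([a,b]\) moves it by
at most \(\{a-\lambda_{\min}(G)\}_++\{\lambda_{\max}(G)-b\}_+\) in operator
norm.  For \(\widehat H_n^{\rm raw}\) this is \(o_P(1)\), because
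\(\widehat\kappa_n\to_P0\) and \(0\prec H\prec L_HI\).  For
\(\widehat\Sigma_n^{\rm raw}\), where \(b=\infty\), it is \(o_P(1)\) whenever
the limit of the floor is at most \(\lambda_{\min}(\Stot)\).  This covers a
vanishing floor.  It also covers the Gaussian floor, since added noise of
covariance \(\sigma^2I\) forces \(\Sigma_i\succeq\sigma^2I\) and hence
\(\Stot\succeq\sigma^2I\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wald}]
Theorem~\ref{thm:nuisance} gives \(\widehat\Xi_n\to_P\Xi\succ0\).  Together
with \(\tr\{(Q_n+\lambda_nI)^{-1}\}\le d^2/s_n\to0\), it also gives
\(u_n\to_P0\), so \(\widetilde\Xi_n\to_P\Xi\).  By the second relation in
\eqref{eq:charts},
\[
 \sqrt n\,V_n(x_\star)=-\sqrt n\,\phi(\bar x_K)+o_P(1)\Rightarrow\Normal(0,\Xi).
\]
Slutsky's lemma yields the \(\chi_d^2\) limit.  Coverage follows because
\(x_\star\in\Ks\) and this limit has a continuous distribution function.
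\end{proof}

\section{Localisation as a by-product}\label{app:tail}

Nothing above depends on this section.  We include it to show that
Lemma~\ref{lem:step} also yields Theorem~1 of \citet{CJH}.  Because
\(\norm{R_{x_\star}^{-1}(x_k)}\le Cr_k\), that theorem follows from
Proposition~\ref{prop:stable} and the next result.

\begin{proposition}
Under Assumptions~\ref{ass:geo}--\ref{ass:tuning}, \(\E r_k^4\le C\gamma_k^2\).
For \(\epsilon>0\), let \(E_k\) be the event that \(r_k\ge\epsilon\) or that the
cap or the projection alters update \(k\).  Then
\(\Pr(\bigcup_{k=m}^KE_k)\le C_\epsilon m^{1-2\alpha}\) for \(1\le m\le K\).
\end{proposition}

\begin{proof}
Squaring \eqref{eq:step-dist} gives
\[
 r(p)^4\le r(x)^4-4r(x)^2\ip{\Log_xx_\star}{u}
          +C\{r(x)^2\norm u^2+\norm u^4\}.
\]
By \eqref{eq:drift} and Proposition~\ref{prop:stable}, it follows that
\(\E r_k^4\le(1-\mu\gamma_k)^2\E r_{k-1}^4+C\gamma_k^3\).  For \(k>k_1\),
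\eqref{eq:gain} implies
\((1-\mu\gamma_k)^2\gamma_{k-1}^2\le\gamma_k^2-\mu\gamma_k^3/2\), so the same
induction as before gives \(\E r_k^4\le C\gamma_k^2\).  By the proof of
Lemma~\ref{lem:step}, a safeguard acts only if \(r_{k-1}>\rho\) or
\(\gamma_k\norm{U_k}>\rho\).  Markov's inequality gives
\(\Pr(E_k)\le C_\epsilon k^{-2\alpha}\), and we sum over \(k\ge m\).
\end{proof}

\end{document}
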